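# Optimal Convergence Exponents for Two-Time-Scale Problems with Symmetric State-Dependent Noise Depend on Dimension and Can Depend on Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xu and Zhang (2025) proved polynomial rates for nonlinear two-time-scale stochastic approximation when the noise variances of the fast and slow equations are bounded by powers $2\delta_1$ and $2\delta_2$ of the residuals. We ask how far arbitrary algorithms can improve these rates for $\delta_1,\delta_2\in(0,1)$ in a fixed total dimension $D$. We assume that the parameters and a cube containing the solution are known, and that the noise is either conditionally symmetric or time-homogeneous with bounded kurtosis.

For $\delta_1\ge\delta_2$ we determine the minimax mean square error after $N$ queries up to a constant factor. For equal exponents it is $N^{-(1+2\delta/D)/(1-\delta)}$, and it is attained by searching for points where the noise is small. For $\delta_1<\delta_2$ the polynomial order depends on the Lipschitz and monotonicity constants, and we determine its limit as these constants deteriorate. The cause is an example in which a known slow operator is compatible with a Cantor set of solutions of nearly full dimension. Finally, if symmetric noise also obeys a matching lower bound, an exponential rate is attainable for all $\delta_1,\delta_2\in(0,1)$.

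## 1 Introduction

Since Robbins and Monro (1951), stochastic approximation (SA) has solved noisy equations by averaging out the noise along a sequence of small steps. Its two-time-scale form (Borkar 1997) seeks the common zero $z^*=(x^*,y^*)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ of two operators through

$$
x_{k+1}=x_k-\alpha_k[f(x_k,y_k)+\xi_k],\qquad y_{k+1}=y_k-\beta_k[g(x_k,y_k)+\psi_k].\tag{1}
$$

Chen, Xu and Zhang (2025) study noise that vanishes at the solution. Suppose that $\xi_k$ and $\psi_k$ have standard deviations of order at most $\|z_k-z^*\|^{\delta_1}$ and $\|z_k-z^*\|^{\delta_2}$, where $z_k=(x_k,y_k)$, and put $\Delta_i=1-\delta_i$. Their Corollary 1 shows that a Lyapunov function dominating $\|y_k-y^*\|^2$ has expectation $\mathcal O(k^{-t_0})$, where

$$
t_0=\frac{1+\Delta_2}{\Delta_1+2\Delta_2}.\tag{2}
$$

They obtain an exponential rate when $\delta_1=\delta_2=1$.

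In this model the size of the noise carries information. An algorithm can try many nearby points, notice that one of them is unusually quiet, and measure there. We show that this improves the exponent, and we prove lower bounds on how much can be gained.

### 1.1 Motivating Applications

**SGD with Polyak–Ruppert averaging.** Here $f(x,y)=\nabla F(x)$, and $g(x,y)=y-x$ is known exactly. The gradient noise vanishes at the minimizer when that point minimizes every sampled loss.

**Stochastic bilevel optimization.** Here $f$ is the gradient of the inner objective and $g$ is a surrogate for the hypergradient. They are estimated in different ways, so their noises may vanish at different speeds. The quieter equation can then guide the search for good points at which to measure the louder one.

### 1.2 Related Works

Without vanishing noise, Doan (2022) proved the rate $\mathcal O(k^{-2/3})$ for nonlinear two-time-scale SA. Shen and Chen (2022) reached $\mathcal O(k^{-1})$ under additional smoothness, which Chandak (2025) removed. Han, Li and Zhang (2024) and Sarkar and Aggarwal (2026) give lower bounds for the recursion with separated step sizes. State-dependent variance bounds for one equation appear in Ilandarideva et al. (2023) and Karandikar and Vidyasagar (2023). The closest work is Chen, Xu and Zhang (2025), and (2) is the best published exponent we know for their two-equation model.

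Several of our tools have precedents. Exploiting a few unidentified low-variance samples is the theme of heteroskedastic mean estimation (Chierichetti et al. 2014; Compton and Valiant 2023), where the samples are given in advance. Clipping under symmetric noise goes back to Huber (1964), and staying with a successful arm to Robbins (1952). Our pruning of cubes resembles hierarchical bandit methods (Bubeck et al. 2011) and uses the classical fact that porous sets have less than full dimension. Backtracking after errors comes from Feige et al. (1994). Our change of measure follows the pattern of bandit lower bounds (Auer et al. 2002).

### 1.3 Contribution

Under Assumptions 1–3 below, we prove the following.

- **A sharp rate.** Theorem 1 gives matching upper and lower bounds, without logarithmic factors, for $\delta_1\ge\delta_2$. It does the same for $\delta_1<\delta_2$ if $g(x,\cdot)$ is strongly monotone for every $x$. The exponent is always larger than (2).
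- **An exponent that depends on conditioning.** For $\delta_1<\delta_2$ without that extra condition, Theorem 2 shows that worsening the Lipschitz and monotonicity constants can cost a power of $N$. It also identifies the limiting exponent.
- **An exponential rate below $\delta=1$.** Theorem 3 gives one for symmetric noise that also satisfies a matching lower bound.

Our algorithms are not of the form (1), and their constants grow at least exponentially with the dimension. Their purpose is to locate the limit of what is possible.

### 1.4 Outline

Section 2 gives the model and the lemmas. Sections 3 and 4 state the polynomial and exponential rates, Section 5 evaluates them on examples, and Section 6 lists what remains open. The proofs are in Appendix A.

## 2 Problem Setup

Let $d_1,d_2\ge1$ and $D=d_1+d_2$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Cubes are closed and axis-parallel, and distances and nets refer to $|\cdot|$. Put $(F_1,F_2)=(f,g)$ and $(\zeta^1_k,\zeta^2_k)=(\xi_k,\psi_k)$.

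An *algorithm* chooses each query $z_k$ from its past observations and internal randomness. It then observes $O^i_k=F_i(z_k)+\zeta_k^i$ for $i=1,2$. After at most $N$ queries it returns an estimate $\bar z=(\bar x,\bar y)$. Let $\mathcal H_k$ be the history up to and including the choice of $z_k$.

### 2.1 Assumptions

Fix $L\ge1$, $\Gamma>0$, $\kappa\ge3$ and $\delta_1,\delta_2\in(0,1)$.

**Assumption 1.** The map $f(\cdot,y)$ has a unique zero $\lambda(y)$, and $\lambda$ is $L$-Lipschitz. There is a point $z^*=(\lambda(y^*),y^*)\in[0,1]^D$ with $g(z^*)=0$. For all arguments,

$$
\|F_i(x,y)-F_i(x',y')\|\le L(\|x-x'\|+\|y-y'\|),\qquad i=1,2,
$$

$$
\langle x-x',f(x,y)-f(x',y)\rangle\ge L^{-1}\|x-x'\|^2,\qquad
\langle y-y^*,g(\lambda(y),y)\rangle\ge L^{-1}\|y-y^*\|^2 .
$$

The residuals at $z=(x,y)$ are $\hat x=x-\lambda(y)$ and $\hat y=y-y^*$.

**Assumption 2.** For $i=1,2$, almost surely,

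$$
\mathbb E[\zeta_k^i\mid\mathcal H_k]=0,\qquad
\mathbb E[\|\zeta^i_k\|^2\mid\mathcal H_k]\le\Gamma\big(\|\hat x_k\|^{2\delta_i}+\|\hat y_k\|^{2\delta_i}\big).
$$

**Assumption 3.** One of the following conditions, fixed throughout, holds for $i=1,2$.

- **(S)** Given $\mathcal H_k$, the vectors $\zeta^i_k$ and $-\zeta^i_k$ have the same law.
- **(K)** The law of $\zeta_k^i$ given $\mathcal H_k$ depends only on the point $z_k$, and $\mathbb E[\|\zeta^i_k\|^4\mid\mathcal H_k]\le\kappa\,(\mathbb E[\|\zeta^i_k\|^2\mid\mathcal H_k])^2$.

The next assumption is used only where it is mentioned.

**Assumption 4.** For all $x,y,y'$, we have $\langle y-y',g(x,y)-g(x,y')\rangle\ge L^{-1}\|y-y'\|^2$.

Define the minimax risk

$$
R_N(L)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\bar z-z^*\|^2,
$$

where the instances satisfy Assumptions 1–3. Define $R_N^+(L)$ in the same way with Assumption 4 added. Algorithms know $N$ and the fixed parameters. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on these parameters and on the dimensions.

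### 2.2 Connection Between Assumptions and Application

Assumption 1 collects Assumptions 1–3 of Chen, Xu and Zhang and adds a known cube containing the solution. Assumption 2 is their variance bound, for martingale differences, in the case covered by their Corollary 1.

Assumption 3 is an additional restriction. Centered Gaussian noise whose covariance is a function of the query satisfies both (S) and (K), and their experiments use Gaussian noise. Under (S), the noise may have heavy tails and a law that depends on the whole history. Neither condition requires the variance to be continuous, or to be large away from $z^*$.

### 2.3 Lemmas

Set $\Lambda=2L\sqrt D$, $A=\Lambda\sqrt{1+2\Gamma}$, $B=33\Lambda$ and $C_0=4L^4\sqrt D$. Then $\|F_i(z)-F_i(z')\|\le\Lambda|z-z'|$.

Lemmas 1–4 assume Assumptions 1–3. Their cubes lie in $[0,1]^D$, their error levels $\epsilon$ lie in $(0,1/4]$, and their probability bounds hold conditionally on the history before the procedure starts.

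**Lemma 1.** For every $z$,

$$
|z-z^*|\le(1+L)(\|\hat x\|\vee\|\hat y\|),\qquad |z-z^*|\le C_0(|f(z)|\vee|g(z)|).
$$

If $|z_k-z^*|\le w\le1$, then $\mathbb E[\|O^i_k\|^2\mid\mathcal H_k]\le A^2w^{2\delta_i}$.

The next lemma shows that the cost of finding a quiet point and the cost of measuring there only add.

**Lemma 2.** Let $i\in\{1,2\}$ and $w\in(0,1]$. Given a cube $Q$ of side $h$ and a list of $M\ge1$ points in $Q$, there is a test that uses $\lesssim(M+w^{2\delta_i}/h^2)\log(1/\epsilon)$ queries and has the following properties.

- (a) If $z^*\in Q$ and a listed point is within $w$ of $z^*$, it accepts with probability at least $1-\epsilon$.
- (b) If $\max_Q|F_i|>Bh$, it rejects with probability at least $1-\epsilon$.

Let $(p,q)=(2,1)$ if $\delta_1\ge\delta_2$, and $(p,q)=(1,2)$ otherwise. Thus $F_q$ is the quieter operator. For $m\in[1,D]$ define

$$
\eta=\frac{2\Delta_q}{D+2},\qquad
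\rho=\eta+\frac{2(\Delta_p-\Delta_q)}{m+2},\qquad
t(m)=\frac{1-\rho}{\Delta_p-\rho}.\tag{3}
$$

We have $0<\eta\le\rho<\Delta_p$, and

$$
D\eta=2(\Delta_q-\eta),\qquad m(\rho-\eta)+D\eta=2(\Delta_p-\rho).
$$

Put $\gamma=D\eta/(1-\eta)$. For $w\in(0,1]$, the scales $h=w^{1-\eta}$ and $r=w^{1-\rho}$ therefore satisfy $w\le h\le r$ and

$$
\Big(\frac hw\Big)^{D}=\frac{w^{2\delta_q}}{h^2}=h^{-\gamma},\qquad
\Big(\frac rh\Big)^m\Big(\frac hw\Big)^D=\frac{w^{2\delta_p}}{r^2}=r^{-2/t(m)}.\tag{4}
$$

Here $r$ is the target accuracy, $h$ is the accuracy to which $F_q$ is measured, and $w$ is the radius of the quiet region being sought. The parameter $m$ is the dimension of the set left to search after $F_q$ has been used.

**Lemma 3.** Let $m=d_2$ if $q=1$, and let $m=d_1$ if $q=2$ and Assumption 4 holds. In the remaining case, the following holds for some $m\in[1,D)$ depending only on $L$ and $D$.

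Given a cube $Q$ of side $r$ and $0<h\le r$, one can use $\lesssim(r/h)^mh^{-\gamma}$ queries to produce $\lesssim(r/h)^m$ subcubes of side at most $h$. If $z^*\in Q$, then with probability at least $9/10$ one of them contains $z^*$.

**Lemma 4.** Let $m$ be as in Lemma 3. For a cube $Q$ of side $r$, there is a test using $\lesssim r^{-2/t(m)}\log(1/\epsilon)$ queries. With probability at least $1-\epsilon$, it accepts if $z^*\in Q$ and rejects if the center of $Q$ is farther than $C_0Br$ from $z^*$.

All our minimax lower bounds come from the last lemma.

**Lemma 5.** Let $\theta=(x_\theta,y_\theta)$ have law $\pi$. Let $(f_\theta,g_\theta)$ be a measurable family satisfying Assumption 1 with solution $\theta$. Suppose that continuous maps $f_0,g_0$ and numbers $w,\tau,\varrho>0$ satisfy, for every $z=(x,y)$,

$$
\frac{\mathbb E_\pi\|f_\theta(z)-f_0(z)\|^2}{w^{2\delta_1}}\le\tau,\qquad
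\frac{\mathbb E_\pi\|g_\theta(z)-g_0(z)\|^2}{w^{2\delta_2}}\le\tau,
$$

$$
\pi(|\theta-z|\le w)\le\tau,\qquad \pi(|y_\theta-y|\le\varrho)\le\tfrac14 .
$$

There is a constant $c_1=c_1(L,\Gamma,D)>0$ with the following property. If $N\tau\le c_1$, every algorithm has $\mathbb E\|\bar y-y_\theta\|^2\ge\varrho^2/4$ for some $\theta$, under Gaussian noise satisfying Assumptions 2 and 3.

If $g_\theta=g_0$ for all $\theta$, one may take $\psi_k\equiv0$. The lemma also holds with $x$ in place of $y$ in the last hypothesis and in the conclusion.

## 3 Convergence Under State-Dependent Upper Bounds on the Noise

**Theorem 1.** Let $L\ge1$, and let $t(\cdot)$ be given by (3).

- (a) If $\delta_1\ge\delta_2$, then under Assumptions 1–3, $R_N(L)\asymp N^{-t(d_2)}$.
- (b) If $\delta_1<\delta_2$, then under Assumptions 1–4, $R^+_N(L)\asymp N^{-t(d_1)}$.

The lower bounds hold already for $L=1$ and Gaussian noise. In (a), the lower bound holds for the error in the slow variable alone.

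The proof is in Appendix A.6. Since $t(m)=1+\delta_p/(\Delta_p-\rho)$, the function $t$ is strictly decreasing if $\delta_1\ne\delta_2$ and constant otherwise. Hence

$$
t(m)\ \ge\ t(D)=\frac{1+2\delta_p/D}{\Delta_p}\ >\ \frac1{\Delta_p}\ >\ t_0 .\tag{5}
$$

The last inequality follows from $\Delta_i(1+\Delta_2)<\Delta_1+2\Delta_2$ for $i=1,2$.

**Remark.** If $d_p\ge2$, no choice of scalar step sizes makes (1) optimal. Take $f=x$ and $g=y$, and let $u_k$ be block $p$ of the iterate, with $u_0\ne0$. Let $\zeta_k^q=0$, and let $\zeta^p_k$ be uniform on the sphere of radius $\sqrt\Gamma\|u_k\|^{\delta_p}$ in $u_k^\perp$. For any step size $a$, the quantity $v_k=\|u_k\|^2$ satisfies

$$
v_{k+1}=(1-a)^2v_k+a^2\Gamma v_k^{\delta_p}\ge\big(v_k^{-1}+v_k^{-\delta_p}/\Gamma\big)^{-1}.
$$

Concavity gives $v_{k+1}^{-\Delta_p}\le v_k^{-\Delta_p}+\Delta_p/\Gamma$. Thus $v_k$ decays no faster than $k^{-1/\Delta_p}$.

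**Corollary 1.** Restrict the instances satisfying Assumptions 1–3 to those with $d_1=d_2=d$, $f(x,y)=\nabla F(x)$, $g(x,y)=y-x$ and $\psi_k\equiv0$. The minimax risk of this class is $\asymp N^{-(1+2\delta_1/d)/\Delta_1}$.

The proof is in Appendix A.7.

Theorem 1 uses the fact that the zero set of the quieter operator is a graph. Assumption 1 guarantees this for $f$. For $g$, it imposes monotonicity only along the unknown graph of $\lambda$. The next example shows how much freedom this leaves.

**Proposition 1.** For every $m_0<D$ there are $m\in(m_0,D)$, constants $L,C,\ell>0$, a single map $g$, and a probability measure $\pi$ on a Cantor set $\mathcal C\subset[0,1]^D$ with the following properties.

- (a) For each $\theta\in\mathcal C$ there is a map $\lambda_\theta$ with $|\lambda_\theta|\le1$ such that $(x-\lambda_\theta(y),\,g)$ satisfies Assumption 1 with constant $L$ and solution $\theta$. The map $(\theta,y)\mapsto\lambda_\theta(y)$ is continuous, and $y\mapsto g(\lambda_\theta(y),y)$ is $\frac12$-strongly monotone on $\mathbb R^{d_2}$.
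- (b) For all $z=(x,y)$ and $s\in(0,1]$, we have $\pi(|\theta-z|\le s)\le Cs^m$ and $\pi(|y_\theta-y|\le\ell)\le1/4$.

So exact knowledge of the $d_2$ slow equations may remove an arbitrarily small fraction of one dimension from the search. By Lemma 3, it always removes some. Together these facts give the following result.

**Theorem 2.** Let $\delta_1<\delta_2$ and $t_\infty=(1+2\delta_1/D)/(1-\delta_1)$. Under Assumptions 1–3:

- (a) For every $L\ge1$ there is $t>t_\infty$ such that $R_N(L)\lesssim N^{-t}$.
- (b) For every $t>t_\infty$ there is $L$ such that $R_N(L)\gtrsim N^{-t}$. This holds for the slow variable alone, with Gaussian $\xi_k$, with $\psi_k\equiv0$, and with $g$ known to the algorithm.

Consequently, for every $L$ there are $L'>L$ and $\varepsilon>0$ such that $R_N(L')\gtrsim N^{\varepsilon}R_N(L)$.

Proposition 1 and Theorem 2 are proved in Appendices A.8 and A.9.

## 4 Convergence Under Two-Sided Bounds on the Noise

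In our lower bounds the variance is constant outside a small neighborhood of $z^*$, so it gives no hint of where that neighborhood is. The next assumption excludes such instances.

**Assumption 5.** For at least one $i$ there is a known $c_*\in(0,1]$ such that, whenever $z_k\in[0,1]^D$,

$$
\mathbb P\big(\|\zeta^i_k\|\ge c_*|z_k-z^*|^{\delta_i}\ \big|\ \mathcal H_k\big)\ge c_* .
$$

By Lemma 1 and the Paley–Zygmund inequality, this holds for Gaussian noise that attains the variance bound in Assumption 2.

**Theorem 3.** Under Assumptions 1, 2, 3(S) and 5, there are constants $C,\varepsilon>0$ and an algorithm such that $\mathbb E\|\bar z-z^*\|^2\le Ce^{-\varepsilon N}$ for every instance and every $N$.

The proof is in Appendix A.10. In this model, adding noise away from the solution can turn a polynomial minimax rate into an exponential one.

## 5 Examples

The values in this section are evaluations of (2) and (3); no simulations are involved.

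**SGD with Polyak–Ruppert averaging.** Take $d=5$ and $\delta_1=0.8$, as in one experiment of Chen, Xu and Zhang. With $\delta_2=\delta_1$, formula (2) gives the exponent $2$. The minimax exponent in Corollary 1 is $6.6$.

**Stochastic bilevel optimization.** Their second experiment has $d_1=d_2=1$ and $\delta_1=\delta_2=\delta$. For the class with these parameters, the minimax exponent is $(1+\delta)/(1-\delta)$.

| $\delta$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Exponent (2) | 0.75 | 0.89 | 1.17 | 2 |
| Minimax exponent (Theorem 1) | 1.5 | 2.33 | 4 | 9 |

In the same dimensions, $(\delta_1,\delta_2)=(0.8,0.5)$ gives the exponent $3.5$ for every $L$. For $(\delta_1,\delta_2)=(0.5,0.8)$ it is again $3.5$ under Assumption 4. Without that assumption, the supremum of the attainable exponents exceeds $3$ for each $L$ and tends to $3$ as $L\to\infty$.

## 6 Conclusion

For symmetric noise, or time-homogeneous noise of bounded kurtosis, the exponent (2) can always be improved by searching for quiet points. The gain is governed by the dimension of the set that the quieter equation leaves to be searched. When this set is a graph, Theorem 1 gives the exact rate. Otherwise it can be fractal, and the polynomial order depends on the conditioning.

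We have not determined the exact exponent for a fixed $L$ in Theorem 2, or the sharp rate when each equation has two different exponents.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Borkar, V. S. 1997. Stochastic approximation with two time scales. *Systems & Control Letters* 29(5).

Bubeck, S.; Munos, R.; Stoltz, G.; and Szepesvári, C. 2011. X-armed bandits. *JMLR* 12.

Chandak, S. 2025. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.

Chen, Z.; Xu, Y.; and Zhang, R. 2025. Convergence rate in nonlinear two-time-scale stochastic approximation with state (time)-dependence. arXiv:2509.11039.

Chierichetti, F.; Dasgupta, A.; Kumar, R.; and Lattanzi, S. 2014. Learning entangled single-sample Gaussians. *SODA*.

Compton, S.; and Valiant, G. 2023. Near-optimal mean estimation with unknown, heteroskedastic variances. arXiv:2312.02417.

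Doan, T. T. 2022. Nonlinear two-time-scale stochastic approximation: convergence and finite-time performance. *IEEE Trans. Automat. Control*.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM J. Comput.* 23(5).

Han, Y.; Li, X.; and Zhang, Z. 2024. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893.

Huber, P. J. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35(1).

Ilandarideva, S.; Juditsky, A.; Lan, G.; and Li, T. 2023. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

Karandikar, R. L.; and Vidyasagar, M. 2023. Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

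McShane, E. J. 1934. Extension of range of functions. *Bull. Amer. Math. Soc.* 40.

Robbins, H. 1952. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58.

Robbins, H.; and Monro, S. 1951. A stochastic approximation method. *Ann. Math. Statist.* 22(3).

Sarkar, D.; and Aggarwal, V. 2026. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488.

Shen, H.; and Chen, T. 2022. A single-timescale analysis for stochastic approximation with multiple coupled sequences. *NeurIPS* 35.

## Appendix A: Proof of Theoretical Results

### A.1 Proof of Lemma 1

The first bound follows from $\|x-x^*\|\le\|\hat x\|+L\|\hat y\|$. Strong monotonicity gives

$$
\|\hat x\|\le L\|f(z)\|,\qquad \|\hat y\|\le L\|g(\lambda(y),y)\|\le L\|g(z)\|+L^3\|f(z)\|,
$$

which yields the second bound. If $|z_k-z^*|\le w\le 1$, then $\|F_i(z_k)\|$, $\|\hat x_k\|$ and $\|\hat y_k\|$ are at most $\Lambda w$. The conditional second moment of $O_k^i$ is therefore at most $\Lambda^2w^2+2\Gamma(\Lambda w)^{2\delta_i}\le A^2w^{2\delta_i}$. ∎

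### A.2 Proof of Lemma 2

It suffices to obtain conditional error probability $1/4$. By the Azuma–Hoeffding inequality, a majority vote over $\mathcal O(\log(1/\epsilon))$ runs then has error probability at most $\epsilon$.

Write $O_k=O_k^i$. In case (a), $|F_i|\le\Lambda h$ on $Q$. In case (b), some coordinate of $F_i$ has constant sign and magnitude at least $32\Lambda h$ on $Q$. We may take this sign to be positive.

**Under (S).** Set

$$
s=10Aw^{\delta_i}+64\Lambda h,\qquad n=\big\lceil 2M+40Ds^2/(\Lambda h)^2\big\rceil .
$$

Call an observation *quiet* if $\|O_k\|\le s$, and *loud* otherwise. Make $n$ queries, going through the list in order. Abandon the current point as soon as its loud observations outnumber its quiet ones. If all points are abandoned, spend the remaining queries at the last point and reject. Otherwise, accept exactly when

$$
\Big|\frac1n\sum_k\phi(O_k)\Big|\le2\Lambda h,
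$$

where $\phi$ clips each coordinate to $[-2s,2s]$.

Each abandoned point has exactly one more loud observation than quiet ones, and the current point has no such excess. Acceptance therefore implies that at least $(n-M)/2\ge n/4$ observations are quiet.

For $a\ge0$ and a symmetric real random variable $\zeta$,

$$
\mathbb E\phi(a+\zeta)=\tfrac12\,\mathbb E[\phi(\zeta+a)-\phi(\zeta-a)]
=\tfrac12\,\mathbb E\operatorname{length}\big([\zeta-a,\zeta+a]\cap[-2s,2s]\big).
$$

This length is at most $2a$, and it is at least $(2a)\wedge s$ when $|a+\zeta|\le s$. Thus

$$
\big(a\wedge \tfrac s2\big)\,\mathbb P(|a+\zeta|\le s)\le\mathbb E\phi(a+\zeta)\le a.\tag{6}
$$

*Case (a).* At a listed point within $w$ of $z^*$, each observation is loud with conditional probability at most $1/100$, by Lemma 1. During the visit to this point, $99^{\#\text{loud}-\#\text{quiet}}$ is therefore a nonnegative supermartingale starting at $1$. The point is abandoned with probability at most $1/99$.

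By (6) and its mirror image for $a\le0$, each coordinate of $\phi(O_k)$ has conditional mean of magnitude at most $\Lambda h$. Apply Chebyshev's inequality to the centered martingale sums. The final check then fails with probability at most $4Ds^2/(n\Lambda^2h^2)\le1/10$. The total error probability is below $1/4$.

*Case (b).* Let $X_k$ be the distinguished coordinate of $\phi(O_k)$ minus $32\Lambda h\,\mathbf 1\{O_k\text{ is quiet}\}$. Then $|X_k|\le3s$, and (6) gives $\mathbb E[X_k\mid\mathcal H_k]\ge0$. Acceptance implies $n^{-1}\sum_kX_k\le2\Lambda h-8\Lambda h$. By Chebyshev's inequality, this has probability at most $9s^2/(36n\Lambda^2h^2)<1/4$.

**Under (K).** Set $s=10\sqrt\kappa Aw^{\delta_i}$. Let $O$ be an observation at $z$, and put $u(z)=\mathbb P(\|O\|>s)$. A point within $w$ of $z^*$ has $u(z)\le1/(100\kappa)$. At every point, $\mathbb E\|O\|^4\le8\kappa(\mathbb E\|O\|^2)^2$. The Paley–Zygmund inequality therefore gives

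$$
\mathbb E\|O\|^2>2s^2\quad\Longrightarrow\quad u(z)\ge1/(32\kappa).\tag{7}
$$

We use median elimination (Even-Dar, Mannor and Mansour 2006). Given $M$ Bernoulli arms, it takes $\mathcal O(Ma^{-2}\log(1/b))$ samples and, with probability at least $1-b$, returns an arm whose mean is within $a$ of the best. Apply it to the rewards $\mathbf 1\{\|O\|\le s\}$ with $a=1/(100\kappa)$ and $b=1/20$, and let $z$ be the selected point.

Next use $\mathcal O(\kappa^2)$ queries to decide between $u(z)\le1/(50\kappa)$ and $u(z)\ge1/(32\kappa)$, with error probability at most $1/20$. Reject if the decision is the second alternative. Otherwise, average $\lceil40s^2/(\Lambda h)^2\rceil$ new observations at $z$, and accept exactly when the average has maximum norm at most $2\Lambda h$.

If $\mathbb E\|O\|^2\le2s^2$, this average is within $\Lambda h$ of $F_i(z)$ with probability at least $19/20$. Together with (7), this bounds the error probability by $3/20$ in case (a). In case (b), either the premise of (7) holds at $z$ or the averaging bound applies. In both situations the test accepts with probability at most $1/20$. ∎

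### A.3 Proof of Lemma 3

For a cube of side $h'$, the *grid test* is the test of Lemma 2 for $F_q$, with $w=(h')^{1/(1-\eta)}$ and a $w$-net of the cube as its list. By (4), it costs $\lesssim(h')^{-\gamma}\log(1/\epsilon)$ queries. We say that it *errs* if it rejects a cube containing $z^*$, or accepts a cube on which $\max|F_q|>Bh'$.

**The first two cases.** Let $h_j=2^{-j}r$, and let $J\ge0$ be minimal with $h_J\le h$. Start with $Q$. At level $j=1,\dots,J$, split each retained cube into $2^D$ children. Retain those accepted by the grid test with error level $\epsilon_j=2^{j-J-D}/40$. Let $n_j$ be their number.

Suppose that $q=1$. Consider two level-$j$ cubes with the same $y$-projection on which $|f|\le Bh_j$. By strong monotonicity, their centers are at distance at most $2L\sqrt D Bh_j$. There are $2^{jd_2}$ projections, so there are at most $C_12^{jm}$ such cubes, for a constant $C_1\ge1$. Under Assumption 4, the same count holds for $g$ with $x$ and $y$ exchanged.

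Any other cube is retained only if its test errs. Hence

$$
\mathbb En_j\le C_12^{jm}+2^D\epsilon_j\,\mathbb En_{j-1},
$$

and induction gives $\mathbb En_j\le2C_12^{jm}$.

Now modify the procedure so that it stops and returns no cubes as soon as $n_j>80C_12^{jm}(J-j+1)^2$. By Markov's inequality, this happens with probability at most $\frac1{40}\sum_{l\ge1}l^{-2}<1/20$. A fixed nested chain of cubes containing $z^*$ is rejected at some level with probability at most $\sum_j\epsilon_j\le1/20$.

The modified procedure returns $\lesssim2^{Jm}$ cubes. Its cost is

$$
\lesssim h^{-\gamma}\sum_{j=1}^J2^{jm}(J-j+2)^3\lesssim h^{-\gamma}(r/h)^m.
$$

**The remaining case.** Here $F_q=g$. Fix an odd integer $K>3BL^2\sqrt D$, and put $m=\log_K(K^D-1)\in[1,D)$. Let $J\ge0$ be minimal with $K^{-J}r\le h$.

At level $j$, split each retained cube into $K^D$ children and run the grid test on each with error level $K^{-D}2^{j-J}/20$. Delete the rejected children. If no child of a cube is rejected, delete its central child.

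Every cube loses a child, so at most $K^{jm}$ cubes remain at level $j$. The cost is

$$
\lesssim h^{-\gamma}\sum_{j=1}^JK^{jm}(J-j+1)\lesssim h^{-\gamma}(r/h)^m.
$$

Let $Q'$ be a retained cube of side $h'$, and suppose that none of the tests on its children errs. A child containing $z^*$ is then not rejected. We show that it is not deleted as the central child either.

Suppose that $z^*$ lies in the central child. Then $Q'$ contains all points within $h'/3$ of $z^*$. Choose $y$ with $\|y-y^*\|=h'/(3L)$. The point $(\lambda(y),y)$ lies in $Q'$, and

$$
|g(\lambda(y),y)|\ge\frac{h'}{3L^2\sqrt D}>\frac{Bh'}K .
$$

A child containing this point is rejected, so the central child is kept.

A fixed chain of cubes containing $z^*$ is therefore lost with probability at most $\sum_{j\le J}2^{j-J}/20\le1/10$. ∎

### A.4 Proof of Lemma 4

Choose $w$ and $h$ corresponding to $r$ in (4), and perform three steps.

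1. Run the grid test on $Q$ with error level $1/20$.
2. Apply Lemma 3, and form a list from $w$-nets of the returned cubes. Reject if the list is empty.
3. Run the test of Lemma 2 for $F_p$ on $Q$, with this list, radius $w$ and error level $1/20$.

Accept if both tests accept. The list has $\lesssim(r/h)^m(h/w)^D$ points. By (4) and $r^{-\gamma}\le h^{-\gamma}$, each step costs $\lesssim r^{-2/t(m)}$ queries.

If $z^*\in Q$, the probability of rejection is at most $1/20+1/10+1/20=1/5$. If the center of $Q$ is farther than $C_0Br$ from $z^*$, Lemma 1 gives $|F_i|>Br$ there for some $i$. The corresponding test then rejects with probability at least $19/20$, whatever its list. A majority vote reduces both error probabilities to $\epsilon$. ∎

### A.5 Proof of Lemma 5

Put $c_0=\sqrt{\Gamma/D}/(1+L)$. In instance $\theta$, give a query at $z$ the independent noises

$$
\zeta^i\sim\mathcal N\big(0,\ c_0^2\,(w\wedge|z-\theta|)^{2\delta_i}I_{d_i}\big),\qquad i=1,2.
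$$

Assumption 2 follows from the first bound of Lemma 1, and both (S) and (K) hold.

We may assume that the algorithm makes exactly $N$ queries. Let $P_\theta$ be the law of its transcript, including its internal randomness. Let $\tilde P_\theta$ be the law when the covariances are replaced by the constants $c_0^2w^{2\delta_i}I_{d_i}$. Let $P_0$ be the law with these constant covariances and the operators $(f_0,g_0)$.

The law $P_0$ does not depend on $\theta$. The chain rule for relative entropy and Fubini's theorem give

$$
\mathbb E_\pi\mathrm{KL}(P_0\|\tilde P_\theta)
=\mathbb E_{P_0}\sum_{k<N}\mathbb E_\pi\Big[\frac{\|f_\theta(z_k)-f_0(z_k)\|^2}{2c_0^2w^{2\delta_1}}+\frac{\|g_\theta(z_k)-g_0(z_k)\|^2}{2c_0^2w^{2\delta_2}}\Big]\le\frac{N\tau}{c_0^2}.
$$

Take $c_1=\frac14\wedge\frac{c_0^2}8$. Pinsker's and Jensen's inequalities give $\mathbb E_\pi\mathrm{TV}(P_0,\tilde P_\theta)\le1/4$.

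Let $E_\theta$ be the event that all queries are farther than $w$ from $\theta$ and that $|\bar y-y_\theta|>\varrho$. By Fubini's theorem,

$$
\mathbb E_\pi P_0(E_\theta)\ge1-N\tau-\tfrac14\ge\tfrac12 .
$$

The observation kernels of $P_\theta$ and $\tilde P_\theta$ agree at all points farther than $w$ from $\theta$, so $P_\theta(E_\theta)=\tilde P_\theta(E_\theta)$. Hence $\mathbb E_\pi P_\theta(E_\theta)\ge1/4$, which proves the claim.

If $g_\theta=g_0$, set $\psi_k=0$ under all three laws. The second observation then contributes no relative entropy. The argument for $x$ is identical. ∎

### A.6 Proof of Theorem 1

**Upper bounds.** We prove the bound $N^{-t}$, with $t=t(m)$, in all three cases of Lemma 3. Fix an integer $j_0$ with $2^{j_0}\ge C_0B$, and let $\bar z_0$ be the center of $[0,1]^D$.

At stage $j=1,\dots,J$, consider the dyadic subcubes of $[0,1]^D$ of side $2^{-j-j_0}$ that meet $\{z:|z-\bar z_{j-1}|\le2^{1-j}\}$. Their number is bounded by a constant. Test them by Lemma 4, with total error probability at most $8^{j-J-1}$. Let $\bar z_j$ be the center of an accepted cube, or $\bar z_{j-1}$ if none is accepted.

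If no test errs through stage $j$, induction gives $|\bar z_j-z^*|\le2^{-j}$. In every case $|\bar z_j-\bar z_{j-1}|\le3\cdot2^{-j}$. So if the first error occurs at stage $j$, then $|\bar z_J-z^*|\le8\cdot2^{-j}$. Therefore

$$
\mathbb E|\bar z_J-z^*|^2\le4^{-J}+64\sum_{j=1}^J4^{-j}8^{j-J-1}\lesssim4^{-J}.
$$

The number of queries is $\lesssim\sum_{j\le J}(J-j+1)2^{2j/t}\lesssim2^{2J/t}$. The largest $J\ge0$ permitted by the budget gives risk $\lesssim N^{-t}$.

**Lower bound in (a).** Use the scales in (4) with $m=d_2$ and $t=t(d_2)$. Let $\theta$ be uniform on $[0,h]^{d_1}\times[0,r]^{d_2}$, and define

$$
\lambda_\theta(y)=x_\theta\Big(1-\frac{\|y-y_\theta\|}{h\sqrt D}\Big)_+,\qquad f_\theta=x-\lambda_\theta(y),\qquad g_\theta=y-y_\theta .
$$

Assumption 1 holds with $L=1$ and solution $\theta$. Take $f_0=x$ and $g_0=y$. For every $z$, (4) gives

$$
\frac{\mathbb E_\pi\|\lambda_\theta(y)\|^2}{w^{2\delta_1}}\lesssim\frac{h^2}{w^{2\delta_1}}\Big(\frac hr\Big)^{d_2}=r^{2/t},\qquad
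\frac{\mathbb E_\pi\|y_\theta\|^2}{w^{2\delta_2}}\lesssim\frac{r^2}{w^{2\delta_2}}=r^{2/t},
$$

$$
\pi(|\theta-z|\le w)\lesssim\frac{w^D}{h^{d_1}r^{d_2}}=r^{2/t}.
$$

The last hypothesis of Lemma 5 holds with $\varrho=r/8$. Choose $r=(c/N)^{t/2}$ with $c>0$ a small constant. Lemma 5 then gives risk at least $r^2/256\gtrsim N^{-t}$.

**Lower bound in (b).** Exchange the two blocks. Take $m=d_1$, let $\theta$ be uniform on $[0,r]^{d_1}\times[0,h]^{d_2}$, and set

$$
f_\theta=x-x_\theta,\qquad g_\theta=y-y_\theta\Big(1-\frac{\|x-x_\theta\|}{h\sqrt D}\Big)_+ .
$$

Now $\lambda\equiv x_\theta$, and Assumptions 1 and 4 hold with $L=1$. The same computation applies, using the $x$-version of Lemma 5. ∎

### A.7 Proof of Corollary 1

For any $m>0$, put $\tilde t(m)=(1+2\delta_1/m)/\Delta_1$. If $r=w^{1-2\Delta_1/(m+2)}$, then

$$
\Big(\frac wr\Big)^m=\frac{r^2}{w^{2\delta_1}}=r^{2/\tilde t(m)}.\tag{8}
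$$

For the upper bound, query only points $(x,x)$. Since $y^*=x^*$, we have $|(x,x)-z^*|=|x-x^*|\le C_0|\nabla F(x)|$. The proof of Lemma 2 therefore applies unchanged to $\nabla F$ and cubes in $[0,1]^d$.

On a cube of side $r$, use that test with a $w$-net, where $w$ is given by (8) with $m=d$. It has the acceptance and rejection properties of Lemma 4 and costs $\lesssim r^{-2/\tilde t(d)}\log(1/\epsilon)$ queries. The stages of A.6, run in $\mathbb R^d$, give risk $\lesssim N^{-\tilde t(d)}$.

For the lower bound, let $x_\theta=y_\theta$ be uniform on $[0,r]^d$. Take $f_\theta=x-x_\theta$, $f_0=x$ and $g_\theta=g_0=y-x$. By (8), Lemma 5 applies with $\tau\lesssim r^{2/\tilde t(d)}$ and $\varrho=r/8$. Choose $r=(c/N)^{\tilde t(d)/2}$ with $c$ small. ∎

### A.8 Proof of Proposition 1

We construct a self-similar family of Lipschitz graphs, prescribe $g$ on each of them, and check that the prescriptions fit into one Lipschitz map.

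**Step 1: the Cantor set.** For an integer $n\ge4$, put

$$
\ell=\frac1{100Dn},\qquad m=\frac{D\log n}{\log(100Dn)} .
$$

Take $n$ so large that $m>m_0$. A *letter* is a pair $(a,b)$ with

$$
a\in10\ell\{0,\dots,n-1\}^{d_1},\qquad b\in10\ell\{0,\dots,n-1\}^{d_2}.
$$

In particular, $|a|,|b|\le1/(10D)$. The $n^D$ cubes $(a,b)+\ell[-1,1]^D$ are disjoint and lie in $[-\frac12,\frac12]^D$.

To an infinite word $\omega=((a_j,b_j))_{j\ge1}$ associate the point

$$
\theta_\omega=(x_\omega,y_\omega)=\sum_{j\ge1}\ell^{j-1}(a_j,b_j)\in[0,1]^D.
$$

This map is a homeomorphism from the space of words onto a Cantor set $\mathcal C$. Let $\pi$ be the law of $\theta_\omega$ for independent uniform letters.

The prefixes of length $j$ correspond to disjoint cubes of half-side $\ell^j$, each of mass $n^{-Dj}=\ell^{jm}$. By comparing volumes, a ball of radius $s\in(\ell^{j+1},\ell^j]$ meets at most $3^D$ of them. Its mass is therefore at most $3^D(s/\ell)^m$.

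Words with different $b_1$ have $y$-components at distance at least $8\ell$. Hence $\pi(|y_\theta-y|\le\ell)\le n^{-d_2}\le1/4$. This proves (b).

**Step 2: the graphs.** Let $Y_b=\{y:|y-b|\le\ell\}$. Choose distinct integers $\iota_b$ and a Lipschitz function $\iota:\mathbb R^{d_2}\to\mathbb R$ equal to $\iota_b$ on each $Y_b$. Put

$$
\varphi(s)=\frac{4s}{1+|s|},\qquad \chi_0(y)=1\wedge(3-4|y|)_+,\qquad \chi_1(y)=1\wedge(4-4|y|)_+ .
$$

The function $\varphi$ is strictly increasing, $|\varphi|<4$, and $|\varphi(s)|\ge2$ for $|s|\ge1$. With $e_1$ the first basis vector of $\mathbb R^{d_1}$, define

$$
u_{ab}(y)=\chi_1(y)\big[a+\ell\,\varphi(\iota_b-\iota(y))\,e_1\big],\qquad v_b(y)=\chi_0(y)\,b .
$$

Both maps have maximum norm at most $1/2$ and vanish for $|y|\ge1$. On $Y_b$ they equal $a$ and $b$, respectively. The finitely many maps $u_{ab}$ have a common Lipschitz constant $L_1$. Each $v_b$ has Euclidean Lipschitz constant at most $4\|b\|\le1/2$.

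For a word $\omega$ with first letter $(a,b)$ and tail $\omega'$, define

$$
\lambda_\omega(y)=u_{ab}(y)+\ell\,\lambda_{\omega'}\Big(\frac{y-b}\ell\Big),\qquad
\nu_\omega(y)=v_b(y)+\ell\,\nu_{\omega'}\Big(\frac{y-b}\ell\Big).\tag{9}
$$

Precisely, iterate (9) starting from the zero maps. The iterates converge uniformly in $(\omega,y)$, so the limits are jointly continuous. By induction, all iterates have maximum norm at most $1$ and vanish for $|y|\ge1$.

In each formula of (9), the first summand is constant on $Y_b$ and the second vanishes outside the interior of $Y_b$. Splitting a segment where it enters and leaves $Y_b$ shows that the Lipschitz constant of the sum is at most the larger of the two constants. By induction and passage to the limit, $\lambda_\omega$ is $L_1$-Lipschitz and $\nu_\omega$ is $\frac12$-Lipschitz.

Since $y_\omega=b+\ell y_{\omega'}\in Y_b$, we have

$$
\lambda_\omega(y_\omega)-x_\omega=\ell\,\big(\lambda_{\omega'}(y_{\omega'})-x_{\omega'}\big).
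$$

These differences are uniformly bounded, so they vanish. The same argument applies to $\nu_\omega$. Thus

$$
\lambda_\omega(y_\omega)=x_\omega,\qquad \nu_\omega(y_\omega)=y_\omega.\tag{10}
$$

**Step 3: compatibility.** We claim that there is a constant $C'$ such that, for all words $\omega,\tilde\omega$ and all $y$,

$$
|\nu_\omega(y)-\nu_{\tilde\omega}(y)|\le C'\,|\lambda_\omega(y)-\lambda_{\tilde\omega}(y)|.\tag{11}
$$

By (9), removing a common first letter changes the argument and rescales both sides by the same factor. We may therefore assume that the first letters $(a,b)$ and $(\tilde a,\tilde b)$ differ.

The left side of (11) is at most $2$, and it vanishes for $|y|\ge3/4$. It suffices to bound $|\lambda_\omega(y)-\lambda_{\tilde\omega}(y)|$ below by a positive constant on $\{|y|\le3/4\}$, where $\chi_1=1$. There are three cases.

- **$a\ne\tilde a$.** Here $|\lambda_\omega(y)-a|\le4\ell$, $|\lambda_{\tilde\omega}(y)-\tilde a|\le4\ell$ and $|a-\tilde a|\ge10\ell$. The difference is at least $2\ell$.
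- **$a=\tilde a$ and $y\in Y_b\cup Y_{\tilde b}$.** Say $y\in Y_b$. Then $|\lambda_\omega(y)-a|\le\ell$, while $|\lambda_{\tilde\omega}(y)-a|=\ell|\varphi(\iota_{\tilde b}-\iota_b)|\ge2\ell$. The difference is at least $\ell$.
- **$a=\tilde a$ and $y\notin Y_b\cup Y_{\tilde b}$.** The difference equals $\ell\,|\varphi(\iota_b-\iota(y))-\varphi(\iota_{\tilde b}-\iota(y))|$. This expression does not involve the tails, and it is continuous and positive on the compact set $\{|y|\le3/4\}$.

There are finitely many pairs of letters, so (11) follows.

**Step 4: the slow operator.** By (11) and the Lipschitz bounds,

$$
|\nu_\omega(y)-\nu_{\tilde\omega}(\tilde y)|\le C'|\lambda_\omega(y)-\lambda_{\tilde\omega}(\tilde y)|+\big(C'L_1+\tfrac12\big)\|y-\tilde y\| .
$$

Hence $G(\lambda_\omega(y),y):=\nu_\omega(y)$ is well defined and Lipschitz on the union of all the graphs. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane 1934). Extend $G$ to $\mathbb R^D$ coordinate by coordinate, and set $g(x,y)=y-G(x,y)$.

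For every word $\omega$,

$$
g(\lambda_\omega(y),y)=y-\nu_\omega(y).
$$

This map is $\frac12$-strongly monotone. By (10), it vanishes at $y_\omega$, and $(\lambda_\omega(y_\omega),y_\omega)=\theta_\omega$. Part (a) follows with $\lambda_{\theta_\omega}=\lambda_\omega$ and $L=2\vee L_1\vee\operatorname{Lip}(g)$. ∎

### A.9 Proof of Theorem 2

**(a)** The upper bound in A.6 applies with the number $m<D$ from the last case of Lemma 3. Since $\delta_1\ne\delta_2$, we have $t(m)>t(D)=t_\infty$.

**(b)** Choose $m_0\in(0,D)$ with $\tilde t(m_0)\le t$, where $\tilde t$ is defined in A.7. Apply Proposition 1, and let $w\le r\le1$ be related as in (8). Consider the rescaled instances

$$
f_\theta(x,y)=x-r\lambda_\theta(y/r),\qquad g_\theta(z)=g_0(z)=r\,g(z/r),\qquad \theta\sim\pi .
$$

They satisfy Assumption 1 with solution $r\theta$ and with the same constant $L$ for every $r$. Take $f_0=x$. By Proposition 1 and (8), for every $z$,

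$$
\frac{\|f_\theta(z)-f_0(z)\|^2}{w^{2\delta_1}}\le D\,r^{2/\tilde t(m)},\qquad
\pi(|r\theta-z|\le w)\le C\,r^{2/\tilde t(m)} .
$$

Lemma 5 therefore applies to the law of $r\theta$, with $\varrho=\ell r$ and $\psi_k\equiv0$. Choose $r=(c/N)^{\tilde t(m)/2}$ with $c$ small. The risk in the slow variable is then at least

$$
\ell^2r^2/4\gtrsim N^{-\tilde t(m)}\ge N^{-t}.
$$

For a given $N$, all these instances have the same slow operator, so revealing it does not affect the bound.

For the final assertion, take the exponent $t$ given by (a) for $L$, and apply (b) with $(t+t_\infty)/2$ to obtain $L'$. We may assume that $L'>L$, because $R_N(\cdot)$ is nondecreasing. The assertion holds with $\varepsilon=(t-t_\infty)/2$. ∎
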